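# A Fourth-Root Law for Estimating Error Distributions From Repeated Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Zhang (2022) bounded the estimation error for the characteristic function of the measurement error in four cases, which are defined by the smoothness of the error and of the latent variable. This paper finds the minimax rate for the error distribution function over a single class that has no smoothness index. The errors have bounded variance, a bounded density, and a characteristic function that does not become small on a whole interval and then recover. They may be asymmetric. The latent values are arbitrary constants, three quarters of which lie in some interval of known length $L\ge1$. With two measurements on each of $n\ge L^2$ units, the minimax rate in the $p$-norm is exactly $(L^2/n)^{1/4}$ for $2\le p\le4$ and $(L^2/n)^{(p+1)/(5p)}$ for $p>4$. In particular, the optimal uniform rate is $(L^2/n)^{1/5}$. These rates are attained by an explicit estimator that needs no bandwidth. A third measurement removes the dependence on $L$, but no fixed number of measurements improves the exponents.

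**Keywords:** repeated measurements; Kotlarski's identity; minimax rate; incidental parameters.

**JEL codes:** C14, C23.

## 1 Introduction

In many applications of repeated measurement models, the distribution of the error is itself of interest. It describes transitory shocks in earnings data and private cost components in auctions (see Bonhomme and Robin 2010 and Krasnokutskaya 2011). It is also needed to attach a confidence interval to a single measurement, and it is a first-step input to semiparametric estimators.

When the error has a positive characteristic function, this function is the square root of the characteristic function of the difference between two measurements (Horowitz and Markatou 1996; Delaigle, Hall, and Meister 2008). For asymmetric errors the difference only reveals the modulus, and the phase is usually recovered from the identity of Kotlarski (1967). Hall and Yao (2003) and Neumann (2007) proved consistency under weak conditions. Convergence rates were obtained by Li and Vuong (1998), Comte and Kappus (2015) and Kurisu and Otsu (2022) under decay conditions on the characteristic functions of both the error and the latent variable. With essentially unrestricted errors, Capitao-Miniconi, Gassiat, and Lehéricy (2024) found logarithmic minimax rates for a compactly supported latent density.

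Chen and Zhang (2022) (CZ, hereafter) sharpened the rates of Kurisu and Otsu. They also exchanged the roles of the latent variable and the error in Kotlarski's identity, and obtained an estimator of the error's characteristic function whose bound does not involve the smoothness of the latent variable. This suggests that the latent values can be treated as a pure nuisance, and it raises three questions. How well can the error distribution be estimated when almost nothing is assumed about the latent values? How much does the answer depend on the smoothness of the error? And is the accuracy $o(n^{-1/4})$, which is commonly required of the first step of a two-step estimator (Newey 1994), within reach?

This paper answers these questions for errors with bounded variance, a bounded density and *no spectral gaps*. The last condition (Assumption 3) rules out characteristic functions that become small on a whole interval and then recover. It holds in all four cases of CZ. It also holds for every self-decomposable distribution, and for distributions such as the uniform whose characteristic functions have zeros. The latent values are incidental parameters in the sense of Neyman and Scott (1948). It is only assumed that three quarters of them lie in an interval of known length $L$.

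There are three contributions. First, the exact minimax rate for the error distribution function $F$ is found in every $p$-norm with $2\le p\le\infty$. The central result is that one explicit estimator satisfies
$$\int(\hat F-F)^4=O_P(L^2/n)$$
throughout the class. For fixed $L$, the optimal rate is $n^{-1/4}$ up to $p=4$, and it then slows to $n^{-1/5}$ in the uniform norm. No logarithmic factors appear. By contrast, supersmooth errors make the rate for a latent density of finite smoothness logarithmic, even if their distribution is known (Fan 1991).

Second, the value of additional measurements is determined. With two measurements the effective sample size is $n/L^2$, so uniform consistency is possible if and only if $L=o(\sqrt n)$. With three or more it is $n$, whatever the latent values, but the exponents do not change. The closest earlier result is due to Zhang (2026), who shows in a two-period model that the sign of the error's skewness cannot be tested consistently once the dispersion of the fixed effects is of the order of the sample size. The present results concern the whole distribution, and they give the exact rate below the threshold.

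Third, with two measurements and fixed $L$, the accuracy $o(n^{-1/4})$ is shown to be attainable over an ordinary smooth class if and only if $p<4$. This threshold does not depend on the degree of smoothness.

The estimator passes the phase from one frequency to the next in finite steps. Such a recursion was introduced in astronomical imaging by Knox and Thompson (1974). Here it serves as a finite-difference version of the identity of CZ, with intermediate frequencies chosen from the data so as to avoid zeros.

Section 2 describes the model and the estimator. Section 3 states the results, and Section 4 explains informally where the exponents come from. Section 5 concludes. All proofs are in the Appendix.

## 2 The Model and The Estimators

For each of $n\ge8$ units we observe $J\ge2$ measurements
$$Y_{jl}=x_j+\epsilon_{jl},\qquad j=1,\dots,n,\quad l=1,\dots,J,\tag{1}$$
where $x=(x_1,\dots,x_n)$ is a vector of unknown constants. Let $F$ and $\varphi$ be the distribution function and the characteristic function of the errors. We first consider $J=2$.

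**Assumption 1.** *The errors $\epsilon_{jl}$ are i.i.d., with $\mathbb E[\epsilon]=0$ and $\mathbb E[\epsilon^2]\le1$.*

**Assumption 2.** *For a known $L\ge1$, some interval of length $L$ contains $x_j$ for at least $3n/4$ indices $j$.*

The variance bound fixes the unit of measurement. Let $\mathcal X(L)$ be the set of vectors that satisfy Assumption 2, and put
$$N=n/L^2,\qquad h=1/(2L).$$

Split the units into $\mathcal S_0=\{1,\dots,n_0\}$, where $n_0=\lfloor n/4\rfloor$, and the set $\mathcal S_1$ of the other $n_1$ units. With $D_j=Y_{j1}-Y_{j2}$, define
$$\hat d(t)=\frac1{n_0}\sum_{j\in\mathcal S_0}\cos(tD_j),\qquad \hat\psi(u,v)=\frac1{n_1}\sum_{j\in\mathcal S_1}e^{\mathrm iuY_{j1}+\mathrm ivY_{j2}},\qquad \hat c(u)=\frac1{n_1}\sum_{j\in\mathcal S_1}D_je^{\mathrm iuY_{j1}},$$
and let $d,\psi,c$ denote their expectations. Write $w(u)=n_1^{-1}\sum_{j\in\mathcal S_1}e^{\mathrm iux_j}$. For complex $z$, let $\operatorname{sgn}z=z/|z|$, with $\operatorname{sgn}0=1$.

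**Lemma 1.** *Under Assumptions 1 and 2, $d(t)=|\varphi(t)|^2$ and*
$$\psi(t,-s)=w(t-s)\,\varphi(t)\,\overline{\varphi(s)}.\tag{2}$$
*Moreover, for $0\le u\le2h$ we have $|w(u)|\ge1/4$, $|\varphi(u)|\ge1/2$ and*
$$\operatorname{sgn}\varphi(u)=e^{\mathrm i\theta(u)},\qquad\text{where}\quad\theta(u)=\operatorname{Re}\int_0^u\frac{c(s)}{\psi(s,0)}\,ds.\tag{3}$$

Formula (3) is a form of Kotlarski's identity that needs no moments of the latent values. It is used only near the origin, where it determines the phase of $w$. Formula (2) then carries the phase of $\varphi$ from $s$ to any $t\in[s,s+2h]$. Differentiating (2) at $t=s$ leads to Lemma 2 of CZ. The estimator is built in four steps.

*Step 1: Low frequencies.* For $0\le u\le2h$, estimate $W(u)=\operatorname{sgn}w(u)$ by
$$\hat W(u)=e^{-\mathrm i\hat\theta(u)}\operatorname{sgn}\hat\psi(u,0),\qquad \hat\theta(u)=\operatorname{Re}\int_0^u\frac{\hat c(s)}{\hat\psi(s,0)}\,\mathbb I\{|\hat\psi(s,0)|\ge1/16\}\,ds.$$

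*Step 2: Intermediate frequencies.* For $k\ge0$, let $t_k$ be the smallest maximizer of $\hat d$ over $I_k=[kh,(k+1)h]$. Note that $t_0=0$.

*Step 3: The characteristic function.* Given $0<t\le n$, let $K=\max\{1,\lfloor t/h\rfloor\}$. Put $s_k=t_k$ for $k<K$ and $s_K=t$, so that $0\le s_k-s_{k-1}\le2h$. Define
$$\hat U(t)=\prod_{k=1}^K\frac{\operatorname{sgn}\hat\psi(s_k,-s_{k-1})}{\hat W(s_k-s_{k-1})},\qquad \hat\varphi(t)=\max\{\hat d(t),0\}^{1/2}\,\hat U(t).$$
For $t>n$, set $\hat\varphi(t)=0$.

*Step 4: The distribution function.* Let
$$\tilde F(y)=\frac12-\frac1\pi\int_0^n\frac{\operatorname{Im}[e^{-\mathrm ity}\hat\varphi(t)]}{t}\,dt,$$
and, for $0<v<1$,
$$\hat Q(v)=\int_0^\infty\mathbb I\{\tilde F(y)\le v\}\,dy-\int_{-\infty}^0\mathbb I\{\tilde F(y)>v\}\,dy.$$
The estimator $\hat F$ is the distribution function with quantile function $\hat Q$. This is the monotone rearrangement of $\tilde F$, as in Chernozhukov, Fernández-Val, and Galichon (2009).

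When $J\ge3$, Assumption 2 is dropped. The estimator is applied with $L=8$ to the pairs $(Y_{j1}-Y_{j3},\,Y_{j2}-Y_{j3})$, which follow model (1) with $-\epsilon_{j3}$ in place of $x_j$. In this case we put
$$N=n,\qquad h=1/16.$$

## 3 Main Results

The usual ordinary smooth and supersmooth conditions are replaced by the following two assumptions. The estimator does not use their constants $A$ and $M$.

**Assumption 3. (No Spectral Gaps)** *For some $A\ge1$,*
$$|\varphi(t)|\le A\max_{s\le u\le s+h}|\varphi(u)|\qquad\text{for all }0\le s\le t.$$

**Assumption 4.** *$F$ has a density $f\le M$.*

Let $\mathcal F(A,M,h)$ be the class of distributions that satisfy Assumptions 1, 3 and 4. Assumption 3 weakens the condition $|\varphi(t)|\le A|\varphi(s)|$, which Comte and Kappus (2015) impose together with decay conditions. It holds in each of the following situations.

(a) *$|\varphi|$ is nonincreasing on $[0,\infty)$.* Then $A=1$ works for every $h$. This covers normal scale mixtures. It also covers all self-decomposable distributions, for which $\varphi(t)/\varphi(bt)$ is a characteristic function whenever $0<b<1$.

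(b) *$\varphi$ has no zeros and is ordinary smooth or supersmooth in the sense of CZ.* Then $|\varphi|$ is within constant factors of a decreasing function, so one $A$ works for every $h$. Assumption 4 also holds, since $\varphi$ is integrable.

(c) *$\varphi$ vanishes on no interval, and $\varphi(t)=b(t)\{P(t)+o(1)\}$ as $t\to\infty$, where $b$ is positive and decreasing and $P(t)=\sum_lc_le^{\mathrm ia_lt}$ is a nonzero finite sum with real $a_l$.* Linear independence of the exponentials gives $\inf_s\max_{[s,s+h]}|P|>0$, so Assumption 3 holds with an $A$ that depends on $h$. This covers uniform, triangular and truncated normal errors, and all finite normal mixtures.

Below, $\|\cdot\|_p$ is the $p$-norm with respect to Lebesgue measure, and
$$\alpha(p)=\min\Big\{\frac14,\ \frac15+\frac1{5p}\Big\},\qquad2\le p\le\infty.$$

### 3.1 Upper Bounds

Let $\Phi(t)=\sup_{u\ge t}|\varphi(u)|$ be the decreasing envelope of $|\varphi|$.

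**Theorem 1.** *Suppose that $J=2$ and Assumptions 1 to 4 hold. Let $\nu(t)=\min\{t,t^2\}$. Then, for all $t>0$,*
$$\mathbb E|\hat\varphi(t)-\varphi(t)|^2\le C\min\Big\{\Phi(t)^2,\frac{\nu(t)}{N\Phi(t)^2}\Big\}+C\min\Big\{\frac1{\sqrt n},\frac{\min\{1,t^2\}}{n|\varphi(t)|^2}\Big\},\tag{4}$$
*where $C$ depends only on $A$ and $M$. Without Assumption 4, the bound holds with $\nu(t)=t^2$ and a constant that depends only on $A$.*

**Theorem 2.** *Suppose that Assumptions 1, 3 and 4 hold, and that Assumption 2 holds if $J=2$. Then, for $2\le p\le\infty$,*
$$\mathbb E\|\hat F-F\|_p\le CN^{-\alpha(p)},$$
*where $C$ depends only on $A$ and $M$. For $p=2$, Assumption 4 is not needed.*

### 3.2 Lower Bounds

For a class $\mathcal F$ of error distributions, define the minimax risk
$$\mathcal R_p(\mathcal F)=\inf_{\check F}\ \sup_{F\in\mathcal F}\ \sup_x\ \mathbb E\|\check F-F\|_p.$$
The infimum is over all estimators. The vector $x$ ranges over $\mathcal X(L)$ if $J=2$, and over $\mathbb R^n$ if $J\ge3$.

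**Theorem 3.** *Let $\mathcal F_0$ be the class of distributions that satisfy Assumption 1, have a density bounded by 3, and have $|\varphi|$ nonincreasing on $[0,\infty)$. For every $J\ge2$ and $2\le p\le\infty$,*
$$\mathcal R_p(\mathcal F_0)\ge c_0\min\{1,N^{-\alpha(p)}\},$$
*where $c_0>0$ does not depend on $n$ or $L$. For $J\ge3$, this remains true when $x$ is restricted to $\mathcal X(1)$.*

A point mass at zero, used as an estimator, has loss at most 1. Theorems 2 and 3 therefore give the main result.

**Corollary 1.** *Fix $A\ge1$, $M\ge3$, $J\ge2$ and $2\le p\le\infty$. Uniformly in $n\ge8$ and $L\ge1$,*
$$\mathcal R_p(\mathcal F(A,M,h))\asymp\begin{cases}\min\{1,L^2/n\}^{\alpha(p)}&\text{if }J=2,\\ n^{-\alpha(p)}&\text{if }J\ge3.\end{cases}$$
*In particular, for $J=2$ the minimax risk tends to zero if and only if $L=o(\sqrt n)$.*

Assumption 3 cannot be dropped, even if a strong shape restriction is put in its place.

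**Proposition 1.** *Let $J=2$, and let $\mathcal F_{lc}$ be the class of symmetric log-concave distributions with variance and density at most 1. For $2\le p\le\infty$, there is $c_0>0$ such that $\mathcal R_p(\mathcal F_{lc})\ge c_0(\log n)^{-3/2}$ for all $n\ge8$ and $L\ge1$.*

### 3.3 The $n^{-1/4}$ Condition

For $\beta>1$, let $\mathcal F_\beta(B)$ be the ordinary smooth class defined by Assumption 1 and
$$B^{-1}(1+|t|)^{-\beta}\le|\varphi(t)|\le B(1+|t|)^{-\beta}\qquad\text{for all }t.$$

**Theorem 4.** *Let $J=2$.*

*(i) Fix $L$, and fix $F\in\mathcal F(A,M,h)$ with $\varphi\ne0$ almost everywhere. Then, for $2\le p<4$,*
$$\sup_{x\in\mathcal X(L)}\mathbb E\|\hat F-F\|_p=o(n^{-1/4}).$$

*(ii) Fix $\beta>1$, a sufficiently large $B$, and $2\le p\le\infty$. Uniformly in $1\le L\le\sqrt n$,*
$$\mathcal R_p(\mathcal F_\beta(B))\asymp N^{-(\beta+1/p)/(4\beta+1)},$$
*and $\hat F$ attains this rate.*

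### 3.4 Summary of Results and Some Remarks

**Table 1: Minimax Exponents for the Error Distribution Function**

| Class | $p=2$ | $p=4$ | $p=\infty$ |
|---|---|---|---|
| No spectral gaps, any fixed $J\ge2$ | $1/4$ | $1/4$ | $1/5$ |
| Ordinary smooth of order $\beta>1$, $J=2$ | $\frac{2\beta+1}{8\beta+2}$ | $1/4$ | $\frac{\beta}{4\beta+1}$ |
| Symmetric log-concave, $J=2$ | none | none | none |

Note: An entry $a$ means that the minimax risk has exact order $N^{-a}$ for $N\ge1$. "None" means that no polynomial rate is possible.

Two features of Table 1 stand out. First, smoothness matters little. As $\beta$ ranges over $(1,\infty)$, the uniform exponent only moves from $1/5$ to $1/4$, and in the 4-norm it does not move at all. Second, for every $\beta$ the exponent exceeds $1/4$ exactly when $p<4$.

Under the conditions of Theorem 4(i), a linearization remainder that is quadratic in $\|\hat F-F\|_p$ for some $2\le p<4$ is therefore $o_P(n^{-1/2})$. In the uniform norm, no estimator has the required accuracy throughout an ordinary smooth class. The linear term of a two-step estimator must still be analyzed separately.

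**Remark 1 (Random latent values).** Suppose that the $x_j$ are drawn i.i.d. from a fixed distribution, independently of the errors, and that some interval of length $L$ has probability above $3/4$. Then Theorem 2 and the upper bounds in Theorem 4 continue to hold (see the end of Appendix A.3). No moments of the latent variable are needed, and its characteristic function may vanish.

**Remark 2 (Comparison with CZ).** For ordinary smooth errors, CZ bound the error of their new estimator on $[-T,T]$ by $O_P(n^{-1/2}T^{2\beta+1}\log T)$. For fixed $L$, Theorem 1 gives a root mean squared error of $O(n^{-1/2}t^{\beta+1/2})$ at each $t\ge1$. In all four cases, their side conditions for that estimator require $|\varphi(T)|\gg n^{-1/6}$, whereas (4) holds at every frequency. Because the steps in (2) are finite, no bound on a logarithmic derivative, of the kind conjectured in their Remark 3, is needed.

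The lower bounds here are for the least favorable latent values. If the latent distribution is known to be much rougher than the error distribution, as in Case 2 of CZ, faster rates are possible.

**Remark 3 (Confidence bounds for a latent value).** Let $Y=x_0+\epsilon_0$ be one measurement of a new unit. Since $|F(\hat Q(v))-v|\le\|\hat F-F\|_\infty$, Theorem 2 shows that the bound $x_0\ge Y-\hat Q(v)$ has coverage $v+O(N^{-1/5})$, uniformly in $x_0$ and $v$.

## 4 A Heuristic Explanation for the Exponents

This section is informal and is not used in the proofs. Take $J=2$. Suppose that the error distribution consists of a very smooth part and a narrow bump of mass $\rho$ and width $1/T$. Moving the bump by its own width changes $F$ by about $\rho T^{-1/p}$ in the $p$-norm.

If only one error of a unit falls in the bump, the move is hidden by the smoothness of the other error and of the latent values. The bump is visible only when both errors fall in it. This has probability $\rho^2$, and it adds about $\rho^2T$ to the density of $D$ on an interval of length $1/T$.

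Moving the bump does not change $D$ for these units. It shifts both of their measurements by $1/T$, against latent values that are spread over a range $L$. The information in one unit is therefore about
$$\frac1T\Big(\rho^2T\cdot\frac1{TL}\Big)^2=\frac{\rho^4}{TL^2}.$$
The move cannot be detected when $\rho$ is a small multiple of $(T/N)^{1/4}$, and the resulting loss is
$$N^{-1/4}\,T^{1/4-1/p}.\tag{5}$$

For $p<4$, wide bumps are the hardest to locate. For $p=4$, all widths are equally hard, which is why smoothness drops out. For $p>4$, narrow bumps are the hardest. A bounded density requires $\rho T\lesssim1$, that is, $T\lesssim N^{1/5}$, and (5) then becomes $N^{-\alpha(p)}$.

The estimator matches this calculation. Its phase errors accumulate like a random walk, reaching about $(t/N)^{1/2}/\Phi(t)^2$ at frequency $t$. Their effect on $\hat\varphi(t)$ is damped by a factor $\Phi(t)$, and it can never exceed $2\Phi(t)$. The geometric mean of these two bounds is of order $(t/N)^{1/4}$, whatever $\Phi$ may be.

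## 5 Conclusions

For errors with bounded variance, a bounded density and no spectral gaps, the error distribution function can be estimated from repeated measurements at a polynomial rate, without a model for the latent values and without choosing between ordinary smooth and supersmooth errors. The exact minimax rate is $N^{-1/4}$ in the $p$-norms with $2\le p\le4$, and $N^{-1/5}$ in the uniform norm. The spread of the latent values and the number of measurements affect the rate only through the effective sample size $N$. The analysis relies on the errors being identically distributed. The case $p<2$, and the case in which the number of measurements grows with $n$, are left open.

## A Proofs of the Main Results

The symbol $\lesssim$ hides constants that do not depend on $n$, $L$, $t$, $x$ or the particular $F$ in the class under consideration.

### A.1 Proof of Lemma 1

The formulas for $d$ and $\psi$ follow from independence. Let $m$ be the midpoint of the interval in Assumption 2. At most $n/4\le n_1/3$ of the units in $\mathcal S_1$ have $x_j$ outside this interval. Hence, for $0\le u\le1/L$,
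$$\operatorname{Re}[e^{-\mathrm ium}w(u)]\ge\tfrac23\cos(\tfrac12)-\tfrac13>\tfrac14.$$
Also, $\operatorname{Re}\varphi(u)\ge1-u^2/2\ge1/2$ for $0\le u\le1$. Since $\mathbb E[\epsilon]=0$, we have $c(u)=w(u)\mathbb E[\epsilon e^{\mathrm iu\epsilon}]$. Thus $c(u)/\psi(u,0)=-\mathrm i\varphi'(u)/\varphi(u)$, whose real part is the derivative of the argument of $\varphi$. □

### A.2 Proof of Theorem 1

**Lemma 2.** *Under Assumptions 1 and 2:*

*(i) $\mathbb E|\hat\theta(u)-\theta(u)|^2\lesssim u^2/n$ and $\mathbb E|\hat W(u)-W(u)|^2\lesssim1/n$ for each $u\in[0,2h]$.*

*(ii) $\mathbb E|\hat d(t)-d(t)|^2\lesssim\min\{1,t^2\}/n$ for each $t$, and $\mathbb E\sup_{I_k}|\hat d-d|^2\lesssim1/n$ for each $k$.*

*(iii) If Assumption 4 also holds, then $\sum_{k\ge0}\max_{u\in I_k}d(u-s)\le4\pi M/h$ for every real $s$.*

*Proof.* (i) For $s\in[0,2h]$, Lemma 1 and its proof give $|\psi(s,0)|\ge1/8$ and $|c(s)/\psi(s,0)|\le2$. Considering separately the cases $|\hat\psi(s,0)|\ge1/16$ and $|\hat\psi(s,0)|<1/16$, the integrands of $\hat\theta$ and $\theta$ differ by at most
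$$16|\hat c(s)-c(s)|+32|\hat\psi(s,0)-\psi(s,0)|.$$
The second moment of this quantity is $O(1/n)$, so Minkowski's inequality gives the first bound. The second follows from $W(u)=e^{-\mathrm i\theta(u)}\operatorname{sgn}\psi(u,0)$ and
$$|\operatorname{sgn}z'-\operatorname{sgn}z|\le2|z'-z|/|z|.\tag{A.1}$$

(ii) The first bound follows from $\operatorname{Var}[\cos(tD)]\le\min\{1,t^2\mathbb E[D^2]\}$. For the second, let $Z=\hat d-d$. Then $\sup_{I_k}|Z|\le|Z(kh)|+\int_{I_k}|Z'|$, and $\mathbb E[Z'(u)^2]\le2/n_0$.

(iii) For any interval $I$ of length $h$, we have $\max_Id\le h^{-1}\int_Id+\int_I|d'|$. By Plancherel's identity,
$$\int d=2\pi\int f^2\le2\pi M,\qquad\int|\varphi'|^2=2\pi\int y^2f(y)^2dy\le2\pi M.$$
Hence $\int|d'|\le2\|\varphi\|_2\|\varphi'\|_2\le4\pi M$. The claim follows because $h\le1/2$. □

*Proof of Theorem 1.* Fix $t$ and write $\Phi=\Phi(t)$. If $t>n$, the squared error is at most $\Phi^2$, and $\nu(t)/N\ge1\ge\Phi^4$, so (4) holds. Let $t\le n$ and $U=\operatorname{sgn}\varphi$. Then
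$$|\hat\varphi(t)-\varphi(t)|\le\big|\max\{\hat d(t),0\}^{1/2}-d(t)^{1/2}\big|+|\varphi(t)|\,|\hat U(t)-U(t)|.$$
The square of the first term is at most $\min\{|\hat d-d|,\,|\hat d-d|^2/d\}$, evaluated at $t$. By Lemma 2(ii), this gives the second term of (4).

The square of the second term is at most $4\Phi^2$. It remains to prove that
$$d(t)\,\mathbb E|\hat U(t)-U(t)|^2\lesssim\frac{\nu(t)}{N\Phi^2},\tag{A.2}$$
and we may assume that $\varphi(t)\ne0$. If $K=1$, then $t\le1$ and $\hat U(t)=e^{\mathrm i\hat\theta(t)}$, so (A.2) follows from Lemma 2(i). Suppose now that $K\ge2$, so that $K\le t/h$.

**Step 1: The intermediate frequencies avoid small values of $|\varphi|$.**

For $k<K$ we have $kh\le t$, so Assumption 3 gives
$$\max_{I_k}d\ge\Phi^2/A^2.\tag{A.3}$$
Let $G$ be the event that $\sup_{I_k}|\hat d-d|\le\Phi^2/(4A^2)$ for all $k<K$. By Lemma 2(ii),
$$P(G^c)\lesssim K/(n\Phi^4).\tag{A.4}$$
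On $G$, we have $d(t_k)\ge\Phi^2/(2A^2)$ for all $k<K$. Put $\psi_k=\psi(s_k,-s_{k-1})$, and define $\hat\psi_k$ in the same way. By Lemma 1, on $G$,
$$|\psi_k|\gtrsim\Phi^2\quad(1\le k<K),\qquad|\psi_K|\gtrsim|\varphi(t)|\Phi.\tag{A.5}$$
Moreover, (2) gives the telescoping product $U(t)=\prod_{k=1}^K\operatorname{sgn}\psi_k/W(s_k-s_{k-1})$.

**Step 2: Expansion of the product.**

Work on $G$, and let $\mathbb E_1$ denote expectation conditional on the units in $\mathcal S_0$. Under this conditioning the points $s_k$ are fixed. Let $z_k=(\hat\psi_k-\psi_k)/\psi_k$. Then
$$\Big|\frac{\operatorname{sgn}\hat\psi_k}{\operatorname{sgn}\psi_k}-e^{\mathrm i\operatorname{Im}z_k}\Big|\le8|z_k|^2.$$
For $|z_k|\le1/2$ this follows from $|\log(1+z)-z|\le|z|^2$. Otherwise it holds because the left side is at most 2.

All factors in $\hat U$ and $U$ have modulus one. Using (A.1) for the last factor, we obtain
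$$|\hat U(t)-U(t)|\le\Big|\sum_{k=1}^{K-1}z_k\Big|+\min\Big\{2,\,8\sum_{k=1}^{K-1}|z_k|^2\Big\}+2|z_K|+\sum_{k=1}^K|(\hat W-W)(s_k-s_{k-1})|.\tag{A.6}$$

**Step 3: Second moments.**

Define
$$V=\sup_{s\in\mathbb R}\ \sum_{k=0}^{K-1}\max_{u\in I_k}d(u-s).$$
Then $1\le V\le K$, and (A.3) gives $K\Phi^2\le A^2V$.

For the first term of (A.6), use independence across units, and bound each variance by a second moment. Together with (A.5), this gives
$$\begin{aligned}\mathbb E_1\Big|\sum_{k=1}^{K-1}z_k\Big|^2&\le\frac1{n_1}\sum_{k,l=1}^{K-1}\frac{|\varphi(t_k-t_l)|\,|\varphi(t_{k-1}-t_{l-1})|}{|\psi_k|\,|\psi_l|}\\&\lesssim\frac1{n\Phi^4}\sum_{k,l=0}^{K-1}d(t_k-t_l)\le\frac{KV}{n\Phi^4}.\end{aligned}$$
Since $\min\{2,y\}^2\le2y$, the second term of (A.6) has conditional second moment $O(K/(n\Phi^4))$. By (A.5), that of the third term is $O(1/(n\,d(t)\Phi^2))$. By Lemma 2(i), that of the fourth is $O(K^2/n)$, and $K^2\le A^2KV/\Phi^4$.

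Combining these bounds with (A.4) and $d(t)\le\Phi^2$ yields
$$d(t)\,\mathbb E|\hat U(t)-U(t)|^2\lesssim\frac{KV}{n\Phi^2}.$$
Finally, $KV/n\le K^2/n\le4t^2/N$. Under Assumption 4, Lemma 2(iii) also gives $KV/n\le16\pi Mt/N$. This proves (A.2) for both choices of $\nu$. □

### A.3 Proof of Theorem 2

**Lemma 3.** *Let $2\le p\le\infty$ and $1/p+1/q=1$, and put $e(t)=(\mathbb E|\hat\varphi(t)-\varphi(t)|^2)^{1/2}$. Then*
$$\mathbb E\|\hat F-F\|_p\lesssim\Big(\int_0^\infty\frac{e(t)^q}{t^q}\,dt\Big)^{1/q}.$$

*Proof.* By the inversion formula of Gil-Pelaez (1951), for almost every $y$,
$$\tilde F(y)-F(y)=-\frac1\pi\operatorname{Im}\int_0^\infty e^{-\mathrm ity}\,\frac{\hat\varphi(t)-\varphi(t)}t\,dt.$$
The Hausdorff–Young inequality, followed by Jensen's inequality, gives the stated bound with $\tilde F$ in place of $\hat F$. The function $(\hat\varphi(t)-\varphi(t))/t$ is bounded near zero, so $\tilde F-F$ is square integrable and $\hat Q$ is finite.

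It remains to show that $\|\hat F-F\|_p\le\|\tilde F-F\|_p$. We may first clip $\tilde F$ to $[0,1]$, since this does not change $\hat Q$ or increase the loss. For $a,b\in[0,1]$ and $p<\infty$,
$$(b-a)_+^p=p(p-1)\iint_{0<u<v<1}(v-u)^{p-2}\,\mathbb I\{a\le u,\ b>v\}\,du\,dv.$$
Let $Q$ be the quantile function of $F$. For almost all $(u,v)$, the set $\{\tilde F\le u,\ F>v\}$ has Lebesgue measure at least $(\hat Q(u)-Q(v))_+$, which is the measure of $\{\hat F\le u,\ F>v\}$. Hence $\int(F-\hat F)_+^p\le\int(F-\tilde F)_+^p$. The negative parts are treated in the same way, and the case $p=\infty$ follows by taking limits. □

*Proof of Theorem 2.* Let $J=2$ in the first two steps. By (4), $e\lesssim e_1+e_2$, where $e_1^2$ and $e_2^2$ denote the two minima on its right side.

**Step 1: $2\le p\le4$.**

Since $\|\cdot\|_p\le\|\cdot\|_2+\|\cdot\|_4$, it suffices to treat $p\in\{2,4\}$. In both cases $\nu(t)\le t^{4/p}$. For $p=2$ this does not require Assumption 4.

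The function $\Phi$ is continuous and nonincreasing, with $\Phi(0)=1$. Hence there is $T>0$ such that $\Phi(T)^4=T^{4/p}/N$. Using the second entry of the minimum for $t\le T$ and the first for $t>T$, we get
$$e_1(t)\le\Phi(T)\min\{1,(t/T)^{2/p}\}.$$
Since $(2/p-1)q>-1$ and $q>1$, it follows that
$$\Big(\int_0^\infty\frac{e_1(t)^q}{t^q}\,dt\Big)^{1/q}\lesssim\Phi(T)\,T^{-1/p}=N^{-1/4}.$$
Next, $e_2(t)\lesssim tn^{-1/2}$ for $t\le1$, and $e_2(t)\le n^{-1/4}$ for $t>1$. So $e_2$ contributes $O(n^{-1/4})$. Lemma 3 gives the result.

**Step 2: $p>4$.**

Let $\Delta=\hat F-F$. Suppose that $\Delta(y_0)=\delta>0$. Since $\hat F$ is nondecreasing and $f\le M$, we have $\Delta(y)\ge\delta-M(y-y_0)$ for $y\ge y_0$. Hence $\|\Delta\|_4^4\ge\delta^5/(5M)$. For negative values, the same argument applies to the left of $y_0$. Therefore $\|\Delta\|_\infty\le(5M)^{1/5}\|\Delta\|_4^{4/5}$, and
$$\|\Delta\|_p\le\|\Delta\|_4^{4/p}\|\Delta\|_\infty^{1-4/p}\lesssim\|\Delta\|_4^{4\alpha(p)}.$$
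As $4\alpha(p)\le1$, Jensen's inequality and Step 1 give the result.

**Step 3: $J\ge3$.**

We first note that, for fixed $L$, the two-measurement estimator has bounded risk for every $x\in\mathbb R^n$. Indeed, let $\bar D=n^{-1}\sum_j|D_j|$. For $t<2h$, we have $|\hat\theta(t)|+|\hat d(t)-1|\lesssim t\bar D$, so $e(t)\lesssim t$. For all other $t$, we have $e(t)\le2$. Lemma 3 bounds the risk for $p=2$, and $|\hat F-F|\le1$ then bounds it for all $p\ge2$.

Now condition on $(\epsilon_{j3})_{j\le n}$. Since $P(|\epsilon|>4)\le1/16$, Hoeffding's inequality shows that $(-\epsilon_{j3})_{j\le n}$ belongs to $\mathcal X(8)$ except on an event of exponentially small probability. Apply Steps 1 and 2 outside this event, and the bound just proved on it. The same argument proves Remark 1. □

### A.4 Proof of Theorem 3

**Lemma 4.** *Let the $x_j$ be i.i.d., independent of the errors, with $P(|x_j|>L/2)\le1/40$. Let $P_\pm$ be the resulting distribution of one unit's measurements under the error distribution $F_\pm$. If the total variation distance between $P_+^n$ and $P_-^n$ is at most $0.3$, then every estimator $\check F$ satisfies*
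$$\max_\pm\ \sup_{x\in\mathcal X(L)}\mathbb E\|\check F-F_\pm\|_p\ge\|F_+-F_-\|_p/8.$$
*The condition holds whenever $n\chi^2(P_+,P_-)\le1/4$.*

*Proof.* By the two-point argument (Tsybakov 2009, Chapter 2), under one of $P_\pm^n$ the loss is at least $\|F_+-F_-\|_p/2$ with probability at least $0.35$. By Markov's inequality, $P(x\notin\mathcal X(L))\le0.1$. Hence the same event has probability at least $1/4$ for some $x\in\mathcal X(L)$. For the last claim, the total variation distance is at most $\frac12(e^{n\chi^2}-1)^{1/2}$. □

For $k\in\{6,12\}$, let $g_k$ be the density proportional to
$$\int_1^2\Big(\frac{\sin(vy)}{vy}\Big)^kdv.$$
Then $g_k(y)\asymp(1+|y|)^{-k}$, so its characteristic function $\varphi_k$ has $k-2$ continuous derivatives. Moreover, $\varphi_k$ is a mixture of $k$-fold convolutions of indicators of symmetric intervals. It is therefore even, nonnegative, nonincreasing on $[0,\infty)$, and supported in $[-2k,2k]$. The density $g_{12}$ is bounded by 2 and has variance below $1/2$.

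The alternatives will have characteristic functions of the form
$$\varphi_\pm(t)=a(t)e^{\pm\mathrm i\vartheta(t)},\tag{A.7}$$
where $a$ is even, $\vartheta$ is odd, and both are real with nine continuous derivatives. Thus they have the same modulus.

**Lemma 5.** *Let $J=2$. There are an absolute constant $b$ and a distribution of $x_j$ as in Lemma 4 with the following property. Suppose that (A.7) holds and that $F_-$ has a density $f_-\ge g_{12}/4$. Define*
$$\Lambda(s,u)=a(s)a(u-s)\sin\{\vartheta(s)+\vartheta(u-s)\},\qquad H(s)=\max_{i\in\{0,6\}}\ \max_{1\le r\le3}\ \sup_{|u|\le b}|\partial_s^i\partial_u^r\Lambda(s,u)|.$$
*Then $n\chi^2(P_+,P_-)\lesssim N\int H(s)^2ds$.*

*Proof.* Let $X$ have density $g_6$, rescaled so that $P(|X|>1/2)\le1/40$. Its characteristic function $\varphi_X$ is supported in some interval $[-b,b]$. Let $x_j$ be distributed as $LX$, and let $\ell_\pm(y,\delta)$ be the density of $(Y_2,D)$.

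Keeping only the contribution of $|\epsilon_2|\le1$, and using $L\ge1$, we get
$$\ell_-(y,\delta)\gtrsim L^{-1}(1+|y|/L)^{-6}(1+|\delta|)^{-12}.$$
The Fourier transform of $\ell_+-\ell_-$ at $(u,s)$ is $2\mathrm i\varphi_X(Lu)\Lambda(s,u)$. By Plancherel's identity,
$$\begin{aligned}\chi^2(P_+,P_-)&\lesssim L\iint(\ell_+-\ell_-)^2\{1+(y/L)^6\}(1+\delta^{12})\,dy\,d\delta\\&\lesssim L\sum_{i\in\{0,6\}}\sum_{r\in\{0,3\}}\iint\big|L^{-r}\partial_s^i\partial_u^r[\varphi_X(Lu)\Lambda(s,u)]\big|^2du\,ds.\end{aligned}$$

The last integrand vanishes for $|u|>b/L$. Expand it by Leibniz's rule. Every term in which $\Lambda$ is differentiated in $u$ is $O(H(s)/L)$. The remaining term obeys the same bound, because $\Lambda(s,0)=0$ for all $s$, and hence $|\partial_s^i\Lambda(s,u)|\le|u|H(s)$. It follows that $\chi^2(P_+,P_-)\lesssim L^{-2}\int H^2$. □

*Proof of Theorem 3.* For $J=2$, draw the $x_j$ as in Lemma 5. For $J\ge3$, draw them from a distribution with $P(|x_j|>1/2)\le1/40$ whose characteristic function $\varphi_X$ is infinitely differentiable and supported in some $[-b,b]$. Such a density is obtained by normalizing and rescaling the squared modulus of the Fourier transform of a smooth compactly supported function.

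**Step 1: The alternatives.**

Let $R=b+24J$. Let $\eta$ be a smooth, even, compactly supported function that equals one on $[-R,R]$. For a large constant $T_0$, and for $T\ge T_0$ and $0<\rho\le1/T$, use (A.7) with
$$a(t)=(1-\rho)\varphi_{12}(t)+\rho e^{-t^2/(2T^2)},\qquad\vartheta(t)=t\{1-\eta(t)\}/T.$$
Since $\vartheta=0$ on the support of $\varphi_{12}$, the inverse Fourier transform of $\varphi_\pm$ is
$$f_\pm=(1-\rho)g_{12}+\rho\gamma_\pm+\rho r_\pm.$$
Here $\gamma_\pm$ is the normal density with mean $\pm1/T$ and standard deviation $1/T$, and the real function $r_\pm$ has Fourier transform $e^{-t^2/(2T^2)}(e^{\pm\mathrm i\vartheta(t)}-e^{\pm\mathrm it/T})$. This transform vanishes outside the support of $\eta$, and it is $O(1/T)$ together with each of its derivatives. Hence $|r_\pm|\lesssim g_{12}/T$.

For large $T_0$, it follows that $f_\pm$ are densities with $g_{12}/4\le f_\pm\le3$. Since $\varphi_\pm=a$ near zero, they have mean zero and variance at most one. Also, $|\varphi_\pm|=a$ is nonincreasing on $[0,\infty)$. Thus $F_\pm\in\mathcal F_0$.

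On $[-1/T,1/T]$, the distribution functions of $\gamma_+$ and $\gamma_-$ differ by at least a positive constant, while the integrals of $r_\pm$ are $O(1/T)$. Therefore
$$\|F_+-F_-\|_p\gtrsim\rho T^{-1/p}.\tag{A.8}$$

**Step 2: The information bound.**

We show that
$$n\chi^2(P_+,P_-)\lesssim N\rho^4/T.\tag{A.9}$$
On the set $\{|u_1+\dots+u_J|\le b\}$, consider
$$\Xi(u_1,\dots,u_J)=\Big\{\prod_{l=1}^Ja(u_l)\Big\}\sin\Big\{\sum_{l=1}^J\vartheta(u_l)\Big\}.$$
The argument of the sine equals $T^{-1}\{\sum_lu_l-\sum_lu_l\eta(u_l)\}$. So the sine and each of its derivatives are $O(1/T)$ on this set.

They vanish unless some $|u_l|$ exceeds $R$. In that case, the choice of $R$ forces at least two coordinates to lie outside $[-24,24]$. The derivatives of $a$ up to order nine are bounded by a multiple of
$$\bar a(t)=\mathbb I\{|t|\le24\}+\rho e^{-t^2/(4T^2)},$$
and $\int\bar a^2\lesssim1+\rho^2T\lesssim1$. Consequently, every derivative of $\Xi$ of order at most nine in each variable is bounded on this set by a multiple of
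$$\frac{\rho^2}T\sum_{l\ne l'}e^{-u_l^2/(4T^2)}\prod_{k\ne l,l'}\bar a(u_k).\tag{A.10}$$

For $J=2$, we have $\Lambda(s,u)=\Xi(s,u-s)$. Then (A.10) gives $\int H^2\lesssim\rho^4/T$, and Lemma 5 gives (A.9).

For $J\ge3$, keeping only the contribution of $|x_j|\le1/2$ shows that the density of $P_-$ is at least a multiple of $\prod_l(1+|y_l|)^{-12}$. The Fourier transform of $P_+-P_-$ is $2\mathrm i\varphi_X(\sum_lu_l)\Xi$. By Plancherel's identity,
$$\chi^2(P_+,P_-)\lesssim\sum_{\kappa\in\{0,6\}^J}\int_{\mathbb R^J}\Big|\partial^\kappa\Big[\varphi_X\Big(\sum_lu_l\Big)\Xi(u)\Big]\Big|^2du.$$
In the square of each term of (A.10), integrate first over $u_{l'}$, which is confined to an interval of length $2b$. The integral over $u_l$ is then $O(T)$, and the other integrals are $O(1)$. This gives (A.9).

**Step 3: Choice of $T$ and $\rho$.**

Let $N'=\max\{N,1\}$. Take $T=T_0$ if $p\le4$, and $T=T_0(N')^{1/5}$ if $p>4$. Put $\rho=c_1(T/N')^{1/4}$. For a small constant $c_1$, we have $\rho\le1/T$, and (A.9) gives $n\chi^2(P_+,P_-)\le1/4$. Now apply Lemma 4, with $L=1$ if $J\ge3$. By (A.8), the risk is at least a multiple of
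$$(N')^{-1/4}T^{1/4-1/p}\asymp(N')^{-\alpha(p)}.\qquad\square$$

### A.5 Proof of Proposition 1

Let $\gamma$ be the normal density with mean zero and variance $1/2$. For $T\ge2$, put
$$k(y)=\cos(Ty)-e^{-T^2/4},\qquad f_\pm=\gamma\,(1\pm T^{-2}k).$$
These are symmetric densities, bounded by one and with variance at most one. They are log-concave, because $(\log f_\pm)''\le-2+(1-2T^{-2})^{-1}\le0$.

Integration by parts gives $F_+(y)-F_-(y)=2T^{-3}\gamma(y)\sin(Ty)+O(T^{-4})$, uniformly in $y$. Hence $\|F_+-F_-\|_p\gtrsim T^{-3}$ for large $T$.

Draw the $x_j$ from a fixed nondegenerate normal distribution with $P(|x_j|>1/2)\le1/40$. Let $P_0$ and $\mathbb E_0$ refer to errors with density $\gamma$. The terms that are quadratic in $k$ cancel, so
$$\frac{d(P_+-P_-)}{dP_0}=2T^{-2}\,\mathbb E_0[k(\epsilon_1)+k(\epsilon_2)\mid Y_1,Y_2].$$
Under $P_0$, each error is conditionally normal with a fixed positive variance. So the right side is $O(e^{-c_2T^2})$ for some $c_2>0$, uniformly in $(Y_1,Y_2)$. If $T$ is a large multiple of $(\log n)^{1/2}$, the total variation distance between $P_+^n$ and $P_-^n$ is below $0.3$. Lemma 4 completes the proof. □

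### A.6 Proof of Theorem 4

**Step 1: Part (i).**

The bound (4) does not depend on $x$. For fixed $L$, it gives $n^{1/4}e(t)/t\lesssim1$ on $(0,1]$ and $n^{1/4}e(t)/t\lesssim t^{-3/4}$ on $(1,\infty)$. The $q$th power of this bound is integrable, since $p<4$ means $q>4/3$. At every $t$ with $\varphi(t)\ne0$, the right side of (4) is $O(1/n)$. Lemma 3 and dominated convergence give the result.

**Step 2: The upper bound in part (ii).**

The class satisfies Assumptions 3 and 4 with constants that depend only on $\beta$ and $B$. Let $T=N^{1/(4\beta+1)}\ge1$. By (4), and because $\hat\varphi(t)=0$ for $t>n$,
$$e(t)\lesssim\begin{cases}tN^{-1/2},&0<t\le1,\\ t^{\beta+1/2}N^{-1/2},&1<t\le T,\\ t^{-\beta}+n^{-1/4}\,\mathbb I\{t\le n\},&t>T.\end{cases}$$
Lemma 3 then gives
$$\mathbb E\|\hat F-F\|_p\lesssim T^{-\beta-1/p}+T^{-1/p}n^{-1/4}\log n.$$
The first term dominates, since $n^{-1/4}\log n\lesssim n^{-\beta/(4\beta+1)}\le T^{-\beta}$.

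**Step 3: The lower bound in part (ii).**

Use (A.7) with
$$a(t)=\tfrac12\varphi_{12}(t)+\tfrac12(1+t^2/\beta)^{-\beta/2},\qquad\vartheta(t)=\vartheta_0(t/T),$$
where $\vartheta_0$ is smooth, odd, not identically zero, bounded by one, and supported in $\{1\le|t|\le2\}$. The function $(1+t^2/\beta)^{-\beta/2}$ is the characteristic function of a difference of two gamma variables, with variance one. Hence $a$ is the characteristic function of a density $f_0\ge g_{12}/2$ that satisfies Assumption 1.

For $T>24$, we have $\varphi_\pm(t)-a(t)=T^{-\beta}k_{\pm,T}(t/T)$, where
$$k_{\pm,T}(s)=\tfrac12(T^{-2}+s^2/\beta)^{-\beta/2}\big(e^{\pm\mathrm i\vartheta_0(s)}-1\big).$$
These functions have a common compact support that excludes zero, and they converge with all their derivatives as $T\to\infty$. This has two consequences.

First, $|f_\pm(y)-f_0(y)|\lesssim T^{1-\beta}(1+T|y|)^{-12}$. Since $\beta>1$, for large $T$ the functions $f_\pm$ are densities with $f_\pm\ge g_{12}/4$. They have the same mean and variance as $f_0$, and $|\varphi_\pm|=a$. So they belong to $\mathcal F_\beta(B)$ for large $B$.

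Second, $F_+(y)-F_-(y)=T^{-\beta}S_T(Ty)$, where $S_T$ converges in the Schwartz space to a nonzero limit. Thus $\|F_+-F_-\|_p\gtrsim T^{-\beta-1/p}$ for large $T$.

Finally, the function $H$ of Lemma 5 vanishes unless $T-b\le|s|\le2T+b$. For such $s$ and $|u|\le b$, the factors $a(s)$ and $a(u-s)$ and their derivatives are $O(T^{-\beta})$. The function $\vartheta(s)+\vartheta(u-s)=\vartheta(s)-\vartheta(s-u)$ and its derivatives are $O(1/T)$. Hence $\int H^2\lesssim T^{-4\beta-1}$. Taking $T$ to be a large multiple of $N^{1/(4\beta+1)}$, the lower bound follows from Lemmas 4 and 5. □
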